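# Optimal Network Sizes for Identifying Mixtures of Temporal Exponential-Family Random Graph Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of temporal exponential-family random graph models group the nodes of a time-evolving network by how their ties change. Lee, Xue and Hunter give conditions under which $K$ communities with $p$ network parameters each are generically identifiable: about $K^4/16$ nodes, and $p\le\lfloor (K+1)/2\rfloor$. The best bound available from the block model literature is $2K$ nodes. In this work, we remove the restriction on $p$ and determine the smallest sufficient number of nodes asymptotically. For one transition of the model with a stability parameter, it is $\frac12\log_2K+\Theta(\log\log K)$, and we find the leading constant for every fixed number of transitions. For $p\ge2$, which includes the model with formation and persistence parameters, it is asymptotic to $\log K/\{(p-1)\log\log K\}$. The proofs combine a count of degree sequences, a degeneration to complex parameters, and a replicator equation that turns local identifiability into global identifiability at the cost of one node.

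## 1 Introduction

Networks of trade, friendship and collaboration are often recorded at a sequence of times. The temporal exponential-family random graph model (TERGM) of Hanneke et al. (2010) and its separable version (STERGM) of Krivitsky and Handcock (2014) describe the transitions between such records. Lee et al. (2017) use mixtures of these models for clustering. Community $k$ has a parameter $\theta_k\in\mathbb R^p$, and a dyad between communities $k$ and $l$ evolves with parameter $\theta_k+\theta_l$. Their Theorem 1 asserts generic identifiability when $n^{1/2}\ge K-1+\lfloor (K+2)^2/4\rfloor$, with the further condition $p\le\lfloor (K+1)/2\rfloor$ for the network parameters.

This bound on the number $n$ of nodes comes from the work of Allman et al. (2009, 2011) on stochastic block models. Matias and Miele (2017) and Becker and Holzmann (2019) develop that approach for dynamic block models. Celisse et al. (2012) show that $n\ge2K$ suffices when the communities have distinct expected degrees. Under the same condition, Gunderson et al. (2023) give an explicit inversion, and Grzesik et al. (2024) show that $2K+1$ nodes determine the model among all graphons.

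The additive parameterization needs its own analysis. For $K\ge2$ its matrices of edge probabilities form a null set, so a generic statement about unrestricted block models need not apply to it. Its laws also have much more symmetry. With a stability parameter, one transition is a marginal beta model, and Lauritzen et al. (2018) observe that the probability of a graph in that model depends only on its degree distribution. The explicit condition of Celisse et al. (2012) does hold there when the $\theta_k$ are distinct. We know of no earlier bound for these models that is sublinear in $K$.

Our work finds the asymptotically optimal number of nodes for the additive models, with no relation imposed between $p$ and $K$. The answer is logarithmic in $K$ for the stability model and smaller than logarithmic when $p\ge2$. We make no claim about block models with unrestricted edge probabilities.

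In Section 2, we describe the models and state the theorems. Section 3 reduces the upper bounds to three propositions on motif probabilities. Section 4 applies the results to the models fitted by Lee et al. (2017). All proofs are in the Appendix.

## 2 Methodology

### 2.1 Mixtures of discrete time ERGMs

Let $\mathbf Y_1,\dots,\mathbf Y_T$ be undirected binary networks on $n$ nodes. Before transition $t$, each dyad has an observed *context* $s_{t,ij}$ in a finite set $\mathcal S$. The context may record the previous state of the dyad, several previous states, or a categorical covariate. The next context is a fixed function of $s_{t,ij}$ and $y_{t,ij}$. Each context $s$ has a vector $\Delta(s)\in\mathbb Z^p$ of change statistics.

The memberships $Z_1,\dots,Z_n$ are drawn once, independently, with probabilities $\pi_1,\dots,\pi_K$. Given the memberships and the past, the dyads are independent and

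$$\operatorname{logit}\operatorname{pr}(Y_{t,ij}=1\mid \text{past},\boldsymbol z)=(\theta_{z_i}+\theta_{z_j})'\Delta(s_{t,ij}).\tag{1}$$

The *law on $n$ nodes* is the family of distributions of $(\mathbf Y_1,\dots,\mathbf Y_T)$ indexed by all arrays of initial contexts. It determines the law on fewer nodes.

**Example 1:** In the *stability model*, that is, the TERGM with a stability parameter, $s_{t,ij}=y_{t-1,ij}$, $p=1$ and $\Delta(s)=2s-1$. Given the memberships, the events $\{Y_{t,ij}=Y_{t-1,ij}\}$ are independent with log-odds $\theta_{z_i}+\theta_{z_j}$. Any one initial network therefore determines the whole law.

**Example 2:** In the STERGM with formation and persistence parameters, $s_{t,ij}=y_{t-1,ij}$, $p=2$ and $\Delta(s)=(1-s,s)'$.

**Remark 1:** For $T=1$, the law in these examples is the transition kernel in equation (8) of Lee et al. (2017), which is the subject of their theorem. Their likelihood is a product of such kernels. The case $T>1$ describes memberships that persist over time, as in their simulations.

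### 2.2 Parameter Identifiability

A parameter $(\boldsymbol\pi,\boldsymbol\theta)$ is *identifiable* if every parameter with $K$ communities and the same law is a relabeling of it. All conditional edge probabilities are then identified as well. The model is *generically identifiable* if this holds outside a Lebesgue null set. Let $n^*(K)$ be the least $n$ for which the model is generically identifiable.

We assume throughout that the vectors $\Delta(s)$ span $\mathbb R^p$. Otherwise, (1) shows that no parameter is identifiable.

**Theorem 1.** *Fix $\mathcal S$, $\Delta$ and $T$, and let $K\to\infty$.*

*(a) In the stability model, put $\lambda_T=(T+1)^{T+1}/T^T$. Then*

$$\frac{\log K+\frac12\log\log K}{\log\lambda_T}-O(1)\ \le\ n^*(K)\ \le\ \frac{\log K+3\log\log K}{\log\lambda_T}+2\log_2\log K+O(1).$$

*In particular, $n^*(K)=\frac12\log_2K+\Theta(\log\log K)$ when $T=1$.*

*(b) If $p\ge2$, then $(p-1)\,n^*(K)\log n^*(K)=\log K+O(\log K/\log\log K)$. In particular,*

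$$n^*(K)\sim\frac{\log K}{(p-1)\log\log K}.$$

The proof shows that below the lower bounds, almost every parameter shares its law with a continuum of others.

The following companion result covers small $K$ and has no exceptional set beyond the obvious one. It extends the star argument of Celisse et al. (2012) to vector parameters.

**Theorem 2.** *For all $K$, $p$ and $T$, and all $n\ge2K$, every parameter with positive $\pi_k$ and distinct $\theta_k$ is identifiable.*

**Remark 2:** The number of unlabeled graphs exceeds the number of parameters once $n$ is about $\sqrt{2\log_2K}$. Theorem 1 shows that this naive count has the wrong order. We do not determine the coefficient of $\log\log K$ in part (a).

## 3 Motif Probabilities

Choose contexts $s_1,\dots,s_p$ with linearly independent change statistics, taking $s_1=1$ in the stability model. Define $x_k\in(0,\infty)^p$ by $x_k^{(c)}=\exp\{\theta_k'\Delta(s_c)\}$. This is a smooth one-to-one change of parameters. Put

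$$\mu=\sum_k\pi_k\delta_{x_k},\qquad P_c(x,y)=\frac{x^{(c)}y^{(c)}}{1+x^{(c)}y^{(c)}}.$$

Let $\kappa=T$ in the stability model and $\kappa=1$ otherwise. A *motif* $F$ is a loopless graph with edge colors in $\{1,\dots,p\}$ and at most $\kappa$ edges between any two vertices. We write $|F|$ for its number of vertices and define

$$t_F(\mu)=\int\prod_{ij\in E(F)}P_{c(ij)}(\xi_i,\xi_j)\prod_{i\in V(F)}d\mu(\xi_i).\tag{2}$$

The law on $n$ nodes determines $t_F(\mu)$ whenever $|F|\le n$. For $\kappa=1$, give context $s_c$ to the edges of color $c$. Then (2) is the probability that all edges of $F$ are present at time 1. In the stability model, (2) is the probability that, for every $b$, each dyad of multiplicity $b$ keeps its state during the first $b$ transitions.

We use motifs built from a large core and a small tree. Fix $a\ge1$ and put $m=2a+8$. Take disjoint sets $I\supset I_0$ and $J\supset J_0$ with $|I|=|J|=a+4$ and $|I_0|=|J_0|=a$. A *core* is a motif $H$ on $I\cup J$ of the following form.

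- Vertices $i\in I$ and $j\in J$ are joined by $k_{ij}$ edges of color 1, where $k_{ij}=\kappa$ unless $(i,j)\in I_0\times J_0$.
- All other edges have colors $2,\dots,p$ and lie within $I_0$ or within $J_0$.

The edges of color 1 form a connected spanning bipartite graph of minimum degree at least 4. Give each vertex $i$ variables $u_i,y_i^{(2)},\dots,y_i^{(p)}$, and set

$$q_H=\prod_{i\in I,\,j\in J}(u_i+u_j)^{-k_{ij}}\prod_{\text{other edges }ij}P_{c(ij)}(y_i,y_j).\tag{3}$$

Symmetrize each $q_H$ over the permutations of $I$ and of $J$. Let $R_a$ be the dimension of the span of these symmetrizations.

**Proposition 1.** *In the stability model, $R_a\ge(Ta)^{-3}\binom{(T+1)a-1}{a}^2$. If $p\ge2$ and $a=2(p-1)\ell$ for an integer $\ell$, then $R_a\ge(\ell/e)^{2(p-1)a}$.*

Say that the model has *full rank on $n$ nodes* if the Jacobian of $(t_F)_{|F|\le n}$ with respect to $\pi_1,\dots,\pi_{K-1}$ and the $x_k^{(c)}$ has generic rank $(p+1)K-1$.

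**Proposition 2.** *If $K\le2mR_a$, then the model has full rank on $m+2\lceil\log_2(3m)\rceil+4p+11$ nodes.*

**Proposition 3.** *Suppose that the model has full rank on $n\ge2$ nodes. Then the law on $n+1$ nodes identifies every parameter for which $\pi_1,\dots,\pi_{K-1}$ and the $x_k^{(c)}$ are algebraically independent over $\mathbb Q$. In particular, $n^*(K)\le n+1$.*

**Remark 3:** The proof of Proposition 2 adds one community at a time, in the spirit of Terracini's lemma for secant varieties. For those varieties, Casarotti and Mella (2023) deduce global identifiability from a rank condition. Our law is not linear in $\boldsymbol\pi$, and Proposition 3 uses a different argument. It is closer to the differential-algebraic identification of dynamical systems (Ljung and Glad 1994).

## 4 Applications to Models for Real-World Networks

Lee et al. (2017) fit the stability model with $K=3$ to trade networks on 58 countries, whereas their theorem asks for 64 nodes. They fit Example 2 with $K=2$ to collaboration networks, and there $p=2$ exceeds $\lfloor(K+1)/2\rfloor=1$. Theorem 2 covers both models, from 6 and 4 nodes respectively.

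For many communities, Theorem 1 separates the two examples. A longer series lowers the leading constant in Example 1, since $\lambda_1=4$, $\lambda_2=27/4$ and $\lambda_T\sim eT$. Example 2 has more parameters but needs fewer nodes, about $\log K/\log\log K$ for every fixed $T$. These statements concern the exact law and do not give the accuracy of estimates from one observed series.

## Appendix

### A.1 Proof of Theorem 1

*Lower bounds.* Suppose that the law is a function of fewer than $(p+1)K-1$ real analytic functions of the parameter. Outside a null set, their Jacobian has locally constant rank smaller than $(p+1)K-1$. By the constant rank theorem, almost every parameter then lies on a fiber of positive dimension. It therefore suffices to count such functions.

In the stability model, let $b_i\le Tn$ count the pairs $(t,j)$ for which dyad $ij$ keeps its state at transition $t$. The probability of the series is

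$$\int\frac{\prod_i\xi_i^{b_i}}{\prod_{i<j}(1+\xi_i\xi_j)^T}\prod_id\mu(\xi_i).$$

This depends only on the multiset of the $b_i$. Generic identifiability thus requires

$$2K-1\le\binom{(T+1)n}{n}=O(\lambda_T^n/\sqrt n).$$

This first gives $n\ge c\log K$ for some $c>0$, and then the lower bound in (a).

In general, write $\vartheta_i=\theta_{Z_i}$ and

$$Q=\prod_{i<j}\prod_{s\in\mathcal S}\{1+e^{(\vartheta_i+\vartheta_j)'\Delta(s)}\}^T.$$

Given the memberships, the probability of any series is a fixed linear combination of functions $Q^{-1}\exp(\sum_i\beta_i'\vartheta_i)$, with $\beta_i\in\mathbb Z^p$ and $\|\beta_i\|_\infty=O(n)$. Since $Q$ is symmetric, the expectation of such a function depends only on the multiset of the $\beta_i$. There are $B=O(n^p)$ possible vectors, and hence at most $\{e(B+n)/n\}^n$ multisets. Generic identifiability thus requires

$$\log K\le(p-1)n\log n+O(n).\tag{4}$$

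*Upper bounds.* By Propositions 2 and 3, $K\le2mR_a$ implies $n^*(K)\le m+2\log_2m+O(1)$.

In the stability model, Proposition 1 and Stirling's formula give $2mR_a\ge c\lambda_T^m/m^3$ for some $c>0$. We may therefore take $m=(\log K+3\log\log K)/\log\lambda_T+O(1)$. This proves (a).

For $p\ge2$, Proposition 1 gives $\log R_a\ge(p-1)m\log m-Cm$ for $m$ in an arithmetic progression. Take the least such $m$ for which the right side is at least $\log K$. Then $m=O(\log K/\log\log K)$ and $(p-1)m\log m\le\log K+O(m)$. Together with (4), this proves (b). ∎

### A.2 Proof of Theorem 2

Let $d_c(x)=\int P_c(x,y)\,d\mu(y)$ and $d=(d_1,\dots,d_p)$. Each $d_c$ is a strictly increasing function of $x^{(c)}$, so the points $d(x_k)$ are distinct. Stars with at most $2K-1$ colored leaves give all moments of degree at most $2K-1$ of $\sum_k\pi_k\delta_{d(x_k)}$.

Polynomials of that degree take arbitrary values on any $2K$ points. Hence a second parameter with the same law, marked by tildes, can be labeled so that $\tilde\pi_k=\pi_k$ and $\tilde d(\tilde x_k)=d(x_k)$.

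We finish with the monotonicity behind uniqueness in the beta model (see Chatterjee et al. 2011). Fix $c$ and put $h_k=\log x_k^{(c)}-\log\tilde x_k^{(c)}$. Then

$$\sum_{k,l}\pi_k\pi_l(h_k+h_l)\{P_c(x_k,x_l)-P_c(\tilde x_k,\tilde x_l)\}=2\sum_k\pi_kh_k\{d_c(x_k)-\tilde d_c(\tilde x_k)\}=0.$$

Every term on the left is nonnegative, and the term $l=k$ is positive unless $h_k=0$. Thus $\tilde x_k=x_k$ for all $k$. ∎

### A.3 Proof of Proposition 1

*Step 1: removing the extra vertices.* Multiply (3) by the symmetric factor $\prod_{I\times J}(u_i+u_j)^\kappa$. The resulting functions span $\mathcal P\otimes\mathcal Q$, where

$$\mathcal P=\operatorname{span}\Big\{\prod_{i\in I_0,\,j\in J_0}(u_i+u_j)^{b_{ij}}:0\le b_{ij}\le\kappa\Big\}$$

and $\mathcal Q$ is spanned by the second products in (3). When $p=1$, $\mathcal Q$ consists of the constants.

Let $G=\operatorname{Sym}(I_0)\times\operatorname{Sym}(J_0)$. Suppose that a $G$-invariant $f\in\mathcal P\otimes\mathcal Q$ has zero symmetrization over $I$ and $J$. Take two finitely supported positive measures on $(0,\infty)^p$. Integrate the variables of each vertex of $I$ against the first, and those of each vertex of $J$ against the second. This shows that the corresponding integral of $f$ over $I_0\cup J_0$ vanishes.

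Give each measure $a$ atoms and extract the coefficient of the product of all the weights. The coefficient is $(a!)^2f$ evaluated at the atoms, so $f=0$. Hence

$$R_a\ge\dim(\mathcal P\otimes\mathcal Q)^G.\tag{5}$$

*Step 2: the representation $\mathcal P$.* Let $\mathcal M$ be the set of margins, that is, pairs of row-sum and column-sum vectors, of $a\times a$ matrices with entries in $\{0,\dots,\kappa\}$. We claim that $\mathcal P$ is isomorphic to the permutation representation of $G$ on $\mathcal M$. This follows from the external zonotopal theory of Holtz and Ron (2011), and the count below goes back to Stanley (1980) and Kleitman and Winston (1981). We include a proof.

For a multigraph $\Lambda$, let $\mathcal P(\Lambda)$ be spanned by the products $\prod_{ij\in B}(v_i-v_j)$ over sets $B$ of edges. Let $\nu(\Lambda)$ be the number of indegree vectors of orientations of $\Lambda$. Loops affect neither. For a non-loop edge $e=ij$, setting $v_i=v_j$ maps $\mathcal P(\Lambda)$ onto $\mathcal P(\Lambda/e)$ and kills $(v_i-v_j)\mathcal P(\Lambda-e)$. Thus

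$$\dim\mathcal P(\Lambda)\ge\dim\mathcal P(\Lambda-e)+\dim\mathcal P(\Lambda/e).$$

Group the indegree vectors of $\Lambda-e$ by their entries outside $\{i,j\}$. There are $\nu(\Lambda/e)$ groups. Within a group, the entries at $i$ form an interval of integers. To see this, take two orientations in the group, the first with smaller indegree at $i$. The edges on which they differ contain a path from $i$ to $j$ that is directed in the first, and reversing this path raises the indegree at $i$ by one.

Adding $e$ lengthens each interval by one. Therefore $\nu(\Lambda)=\nu(\Lambda-e)+\nu(\Lambda/e)$, and $\dim\mathcal P(\Lambda)\ge\nu(\Lambda)$ by induction. For the complete bipartite graph with multiplicity $\kappa$, changing the signs of the variables on one side gives $\dim\mathcal P\ge|\mathcal M|$.

The products $\prod(e^{u_i+u_j}-1)^{b_{ij}}$, $0\le b_{ij}\le\kappa$, span a space with a basis of exponentials indexed by $\mathcal M$. Filter this space by order of vanishing at $u=0$. The associated graded space is spanned by the lowest-order Taylor terms. It has dimension $|\mathcal M|$ and contains $\mathcal P$, so it equals $\mathcal P$. The filtration is $G$-invariant, and Maschke's theorem proves the claim.

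*Step 3: the stability model.* By (5), $R_a$ is at least the number of orbits of $G$ on $\mathcal M$. To count them, we prove a special case of the theorem on orientable divisors in An et al. (2014).

Allow two moves on integer matrices: any change that preserves the margins, and adding $\pm T$ to a whole row or column. We claim that every matrix can be moved to one with entries in $[0,T]$.

Choose a reachable matrix $(b_{ij})$ that minimizes $\sum\operatorname{dist}(b_{ij},[0,T])$, and suppose that the minimum is positive. By the symmetry $b\mapsto T-b$, we may assume $b_{i_0j_0}>T$. Draw an arc from row $i$ to column $j$ if $b_{ij}<T$, and from column $j$ to row $i$ if $b_{ij}>0$.

If there is a directed path from $i_0$ to $j_0$, close it with the arc $j_0\to i_0$. Add 1 along the row-to-column arcs of this cycle and subtract 1 along the others. Otherwise, subtract $T$ from every row reachable from $i_0$, including $i_0$, and add $T$ to every reachable column. In the second case only entries at least $T$ decrease, and only entries at most 0 increase. In both cases no distance increases and the distance at $(i_0,j_0)$ decreases. This contradiction proves the claim.

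There are $B=\binom{(T+1)a-1}{a}$ multisets of size $a$ in $\mathbb Z/Ta\mathbb Z$. By the Cauchy–Schwarz inequality, at least $B^2/(Ta)$ ordered pairs of them have equal sums. Each such pair is the reduction of the margins of an integer matrix. Modulo $Ta$, the moves only translate the two multisets. Each orbit on $\mathcal M$ therefore accounts for at most $(Ta)^2$ pairs, and $R_a\ge B^2/(Ta)^3$.

*Step 4: the case $p\ge2$.* A full triangular matrix of ones has distinct row sums and distinct column sums. Thus $\mathcal M$ has a free orbit, and $\mathcal P$ contains the regular representation of $G$. By (5), $R_a\ge\dim\mathcal Q$.

Split each of $I_0$ and $J_0$ into blocks $B_1,\dots,B_{p-1},B_1',\dots,B_{p-1}'$ of size $\ell$. Reserve the dyads in $B_i\times B_j'$ for the color $c\in\{2,\dots,p\}$ with $c\equiv j-i\pmod{p-1}$. This gives $2(p-1)^2$ colored copies of $K_{\ell,\ell}$, which involve disjoint sets of variables.

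On one copy, the products of $P_c$ over subgraphs span the same space as the functions

$$\prod_{ij}\frac{(y_i^{(c)}y_j^{(c)})^{b_{ij}}}{1+y_i^{(c)}y_j^{(c)}},\qquad b_{ij}\in\{0,1\}.$$

Its dimension is the number of margins of binary $\ell\times\ell$ matrices. Permuting the rows and columns of a triangular matrix shows that this is at least $(\ell!)^2$. Hence $\dim\mathcal Q\ge(\ell!)^{4(p-1)^2}\ge(\ell/e)^{2(p-1)a}$. ∎

### A.4 Proof of Proposition 2

The rank condition is algebraic, so we may use complex parameters. Let $X_L$ be the set of lists of $L$ weights $w_k\in\mathbb C$ and atoms $x_k\in\mathbb C^p$ such that $1+x_k^{(c)}x_l^{(c)}\ne0$ for all $k,l,c$. We write such a list as $\mu=\sum_kw_k\delta_{x_k}$, and zero weights are allowed. Here "generic" means outside a proper algebraic subset. Since $X_L$ is irreducible, a minor that is regular and nonzero at one point is nonzero generically.

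Let $g_F(x;\mu)$ be the sum, over $v\in V(F)$, of the integral (2) with $\xi_v=x$ held fixed. The product rule gives

$$\frac{\partial t_F}{\partial w_k}=g_F(x_k;\mu),\qquad\frac{\partial t_F}{\partial x_k^{(c)}}=w_k\frac{\partial g_F}{\partial x^{(c)}}(x_k;\mu).\tag{6}$$

Let $W_n(\mu)$ be the span of the functions $g_F(\cdot\,;\mu)$ with $|F|\le n$. A space of rational functions *interpolates* at given points if its members are regular there and can take arbitrary values and first partial derivatives at those points simultaneously. This property survives small movements of the points.

Let $\Gamma$ be a rooted tree motif and $\phi$ a rational function of $x^{(1)}$. Define $g_{\Gamma,\phi}$ like $g_\Gamma$, with the extra factor $\phi(\xi_{\rm root})$ in the integrand.

**Lemma 1.** *Let $\Phi$ be a finite-dimensional space of rational functions of $x^{(1)}$ with $\dim\Phi\ge R\ge1$. Let $r\ge1$ and $1\le N\le2^hR$. For generic $\nu\in X_N$, the span of the $g_{\Gamma,\phi}(\cdot\,;\nu)$ with $\phi\in\Phi$ and $|\Gamma|\le2h+2r+5$ interpolates at some $rN$ points.*

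*Proof.* Write $\nu=\sum_kw_k\delta_{y_k}$, with the atoms away from the poles of $\Phi$. Put

$$(Af)(x)=\sum_kw_kP_1(x,y_k)f(y_k),\qquad d_c(x)=\sum_kw_kP_c(x,y_k).$$

Define $U_0=\Phi$ and $U_{j+1}=AU_j+d_1\cdot AU_j$. We first show that, for every $N\ge1$ and generic $\nu$, evaluation of $U_j$ at the atoms has rank at least $\min(N,2^jR)$.

This is clear for $j=0$. Assume it for $j$. The functions $P_1(\cdot,y_k)$ have simple poles at distinct points, so $\dim AU_j\ge\min(N,2^jR)$. Members of $AU_j$ have only simple poles, while every nonzero member of $d_1\cdot AU_j$ has a double pole. Hence

$$\dim U_{j+1}\ge2\min(N,2^jR)\ge\min(N+1,2^{j+1}R).\tag{7}$$

We now prove the assertion for $j+1$ by induction on $N$. For $N=1$, use $(Af)(y_1)=w_1P_1(y_1,y_1)f(y_1)$. Given a generic $\nu\in X_N$, add a generic atom of weight zero. This leaves $U_{j+1}$ unchanged. If the rank on the old atoms is below $\min(N+1,2^{j+1}R)$, then by (7) a nonzero member of $U_{j+1}$ vanishes on them, and the new atom raises the rank by one. The required rank is thus attained at a point of $X_{N+1}$, and hence generically.

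For $N\le2^hR$, we can therefore choose $f_k\in U_h$ with $f_k(y_l)=1\{k=l\}$. The space $U_h$ is spanned by the functions $d_1^{\varepsilon_h}A(\cdots d_1^{\varepsilon_1}A\phi)$ with $\varepsilon_j\in\{0,1\}$. To such a function associate a path $v_0,\dots,v_{h+1}$ rooted at $v_0$, with a leaf at $v_j$ when $\varepsilon_j=1$, all in color 1. At $v_{h+1}$, attach $i$ leaves of color 1, where $3\le i\le2r+2$, and at most one leaf of another color. The tree has at most $2h+2r+5$ vertices, and every vertex except $v_{h+1}$ has degree at most 3.

Combine the corresponding functions $g_{\Gamma,\phi}$ with the coefficients that give $f_k$, and separate the term in which $v_{h+1}$ is held fixed. Our span then contains

$$G_{k,i,\chi}(x)=w_kP_1(x,y_k)\,d_1(x)^i\chi(x)+E_{k,i,\chi}(x),\qquad\chi\in\{1,d_2,\dots,d_p\}.$$

Here $E_{k,i,\chi}$ is a linear combination of products of at most three factors $P_c(x,y_l)$, possibly multiplied by members of $\Phi$.

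For each $l$, replace the coordinate $x^{(1)}$ by $\zeta=\eta w_lP_1(x,y_l)$. Let $\eta\to0$ with $\zeta\ne0$ fixed and $(x^{(2)},\dots,x^{(p)})$ near a fixed generic value. Then $x^{(1)}\to-1/y_l^{(1)}$, where $\Phi$ is regular for generic $\nu$. Thus $\eta d_1\to\zeta$ and $E_{k,i,\chi}=O(\eta^{-3})$, so

$$\eta^{i+1}G_{k,i,\chi}\longrightarrow1\{k=l\}\,\zeta^{i+1}\chi.$$

The convergence is locally uniform, so the derivatives converge too.

By Hermite interpolation, combinations of $\zeta^4,\dots,\zeta^{2r+3}$ give arbitrary values and $\zeta$-derivatives at $\zeta=1,\dots,r$. For $c\ge2$, the function $d_c$ depends only on $x^{(c)}$ and has nonzero derivative at the chosen value. Multiplying the powers of $\zeta$ by $d_c$ minus its value there supplies the $x^{(c)}$-derivatives. The limit functions therefore interpolate at $r$ points for each of the $N$ values of $l$, simultaneously. The same holds for the $G_{k,i,\chi}$ when $\eta$ is small. ∎

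The next lemma produces a large space $\Phi$ from the cores. We add atoms of very small weight that lie close to the poles of one another's kernels. In the limit, the core is placed on these atoms and the tree is not.

**Lemma 2.** *Let $1\le R\le R_a$. There are a finite-dimensional space $\Phi$ of rational functions of $x^{(1)}$ with $\dim\Phi\ge R$, and lists $\sigma_\epsilon\in X_{mR}$ for small $\epsilon>0$, with the following property. For generic $\nu\in X_N$, every rooted tree $\Gamma$ and every $\phi\in\Phi$, the function $g_{\Gamma,\phi}(\cdot\,;\nu)$ is a limit as $\epsilon\to0$ of members of $W_{m+|\Gamma|}(\nu+\sigma_\epsilon)$. The convergence is locally uniform outside finitely many hyperplanes.*

*Proof.* The list $\sigma_\epsilon$ consists of clusters $b=1,\dots,R$, each with $m$ atoms indexed by $I\cup J$. Atom $(b,i)$ has weight $\epsilon^{3/2}\omega_{bi}$ and first coordinate

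$$b(1+\epsilon u_{bi})\quad\text{if }i\in I,\qquad-b^{-1}(1+\epsilon u_{bi})\quad\text{if }i\in J.$$

The numbers $\omega_{bi}$ and $u_{bi}$ and the remaining coordinates are fixed and generic. Between the two sides of one cluster,

$$P_1=\frac{1+O(\epsilon)}{\epsilon(u_{bi}+u_{bj})}.$$

Call these kernel values *singular*. All other kernel values among the atoms of $\nu+\sigma_\epsilon$ have finite limits. So do those between an atom and a point $x$ outside finitely many hyperplanes.

Let $H$ be a core with $e_H$ edges of color 1, counted with multiplicity. Form $F$ by joining a fixed vertex of $I$ to the root of $\Gamma$ by one edge of color 1. Expand $g_F(x;\nu+\sigma_\epsilon)$ as a sum over placements, with one vertex at $x$ and the others at atoms.

Consider a placement in which $n_1$ vertices of $H$ are not on $\sigma_\epsilon$ and $n_2$ vertices of $\Gamma$ are on $\sigma_\epsilon$. By the minimum degree condition, at least $2n_1$ edges of color 1 in $H$ are nonsingular. At most $n_2$ edges outside $H$ are singular, as we see by assigning each such edge to its endpoint farther from $H$. The term is therefore $O(\epsilon^\gamma)$, where

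$$\gamma=\tfrac32(m-n_1+n_2)-(e_H-2n_1+n_2)=\tfrac32m-e_H+\tfrac12(n_1+n_2).$$

After multiplication by $\epsilon^{e_H-3m/2}$, a term survives only if $n_1=n_2=0$ and all $e_H$ edges are singular. By connectivity, $H$ then lies in a single cluster, with $I$ on one side and $J$ on the other. Consequently,

$$\epsilon^{e_H-3m/2}g_F(x;\nu+\sigma_\epsilon)\longrightarrow g_{\Gamma,\phi_H}(x;\nu),$$

where

$$\phi_H(x)=\sum_{b=1}^R\Big\{\alpha_{Hb}\frac{bx^{(1)}}{1+bx^{(1)}}+\beta_{Hb}\frac{x^{(1)}}{x^{(1)}-b}\Big\}.$$

The coefficient $\alpha_{Hb}$ is the sum, over all maps $I\to I$ and $J\to J$, of $q_H$ at the corresponding data of cluster $b$, times the product of the corresponding $\omega_{bi}$. The coefficient $\beta_{Hb}$ is the same sum with the sides exchanged.

The coefficient of $\prod_i\omega_{bi}$ in $\alpha_{Hb}$ is the symmetrization of $q_H$. As functions of the data of one cluster, the $\alpha_{Hb}$ thus span a space of dimension at least $R_a$. For $R$ generic clusters, the matrix $(\alpha_{Hb})$ therefore has rank $R$. The $2R$ fractions in $\phi_H$ have distinct poles, so $\Phi=\operatorname{span}\{\phi_H\}$ has dimension at least $R$. The lemma follows by linearity in $\phi$. ∎

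We now prove the proposition. Put $h=\lceil\log_2(3m)\rceil$, $r=2p+3$ and $n=m+2h+2r+5$, which is the stated number of nodes.

*Step 1: for $1\le L<K$ and generic $\mu\in X_L$, the space $W_n(\mu)$ interpolates at more than $(p+1)L$ points.* If $L<2m$, apply Lemma 1 with $\Phi$ the constants, $R=1$ and $N=L$.

Otherwise, put $R=\lfloor L/(2m)\rfloor$ and $N=L-mR$. Then $1\le R\le R_a$ and $L/2\le N\le3mR\le2^hR$. Apply Lemma 1 to the space $\Phi$ of Lemma 2, and move the $rN$ points slightly to avoid the exceptional hyperplanes. For small $\epsilon$, the space $W_n(\nu+\sigma_\epsilon)$ interpolates at these points, and $rN>(p+1)L$. Since $\nu+\sigma_\epsilon\in X_L$, the same holds for generic $\mu\in X_L$.

*Step 2: for $1\le L\le K$ and generic $\mu\in X_L$, the space $W_n(\mu)$ interpolates at the atoms of $\mu$.* For $L=1$, a single vertex and the single edges give the functions $1$ and $2w_1P_c(\cdot,x_1)$, which suffice.

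Assume the assertion for some $L<K$. Let $S\subset W_n(\mu)$ consist of the functions whose values and first derivatives vanish at all the atoms. Its codimension is $(p+1)L$. Suppose that $S$ failed to interpolate at each of the points from Step 1, taken singly. Each point would then supply a nonzero functional of the value and derivatives there that vanishes on $S$. By Step 1, these functionals are independent on $W_n(\mu)$. There are more than $(p+1)L$ of them, a contradiction.

Thus $S$ interpolates at some point, and hence at a generic point $x_{L+1}$. Add this atom with weight zero. The space $W_n(\mu)$ is unchanged and interpolates at all $L+1$ atoms. The assertion therefore holds generically on $X_{L+1}$.

Take $L=K$. Rescaling all the weights leaves $W_n(\mu)$ unchanged, so we may assume that they are nonzero and sum to one. By (6), the differential of $(t_F)_{|F|\le n}$ is injective at this point. It remains injective on the hyperplane $\sum_kw_k=1$. ∎

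### A.5 Proof of Proposition 3

The case $K=1$ follows from Theorem 2, so let $K\ge2$.

*Step 1: a derivation.* Let $\mathbb E$ be the field of rational functions over $\mathbb Q$ in $\pi_1,\dots,\pi_{K-1}$ and the $x_k^{(c)}$. Let $\mathbb F_n$ be the subfield generated by the $t_F$ with $|F|\le n$. By the Jacobian criterion, $\mathbb E$ is algebraic over $\mathbb F_n$.

Write $e_c=\sum_{k,l}\pi_k\pi_lP_c(x_k,x_l)$ for the probability of an edge of color $c$. Consider the replicator equation, in an auxiliary time $\tau$ and with the atoms held fixed:

$$\frac{d\pi_k}{d\tau}=\pi_k\Big\{\sum_l\pi_lP_1(x_k,x_l)-e_1\Big\}.\tag{8}$$

It preserves $\sum_k\pi_k=1$ and defines a derivation $D$ of $\mathbb E$. Let $F_v$ be $F$ with a new leaf of color 1 at $v$. Then

$$Dt_F=\sum_{v\in V(F)}t_{F_v}-|F|\,e_1t_F,$$

so $D\mathbb F_n\subset\mathbb F_{n+1}$. If $f\in\mathbb F_{n+1}$ has minimal polynomial $\sum_ic_iX^i$ over $\mathbb F_n$, then

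$$Df=-\frac{\sum_i(Dc_i)f^i}{\sum_iic_if^{i-1}}\in\mathbb F_{n+1}.$$

The denominator is nonzero because the characteristic is zero. Hence $\mathbb F_{n+1}$ contains $D^je_c$ for all $j$ and $c$.

Now let $\mu$ have algebraically independent coordinates, and let $\tilde\mu$ have the same law on $n+1$ nodes. The common values $t_F(\mu)=t_F(\tilde\mu)$, $|F|\le n+1$, generate a field of transcendence degree $(p+1)K-1$. The coordinates of $\tilde\mu$ are therefore algebraically independent too, and in particular its weights are positive.

Evaluation at $\mu$ and at $\tilde\mu$ gives two embeddings $\mathbb E\to\mathbb R$ that agree on $\mathbb F_{n+1}$. Along the solutions of (8) from $\mu$ and from $\tilde\mu$, the analytic functions $e_c(\tau)$ thus have the same Taylor series at zero. They agree for all $\tau\ge0$. It remains to show that these functions determine a parameter with algebraically independent coordinates.

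*Step 2: linearization.* Label the atoms so that $x_1^{(1)}$ is the largest first coordinate. Since $P_1$ is strictly increasing in the first coordinate of each argument, every ratio $\pi_k/\pi_1$ with $k\ge2$ decays exponentially under (8). In the coordinates $(\pi_2,\dots,\pi_K)$, the solution tends to the origin. The linear part there is diagonal with entries $-\rho_k$, where

$$\rho_k=P_1(x_1,x_1)-P_1(x_k,x_1)>0.$$

The numbers $x_1^{(1)},\rho_2,\dots,\rho_K$ generate the same field as $x_1^{(1)},\dots,x_K^{(1)}$. The $\rho_k$ are therefore linearly independent over $\mathbb Q$.

We use Poincaré's linearization theorem (Arnold 1988, Chapter 5). Suppose that an analytic vector field has a zero at which all eigenvalues are negative, and no eigenvalue is a sum of two or more eigenvalues, with repetition allowed. Then a local analytic change of variables, tangent to the identity, transforms the field into its linear part.

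Call this change of variables $\Psi$. For large $\tau$ and some constants $b_k$,

$$(\pi_2,\dots,\pi_K)(\tau)=\Psi(b_2e^{-\rho_2\tau},\dots,b_Ke^{-\rho_K\tau}).\tag{9}$$

Thus each $\pi_k(\tau)$ and $e_c(\tau)$ is an absolutely convergent series in the exponentials $\exp(-\tau\sum_kj_k\rho_k)$, with integers $j_k\ge0$. The exponents $\sum_kj_k\rho_k$ are distinct, and only finitely many lie below any bound. The function therefore determines the coefficients of its series.

By (8), $d\log\pi_k/d\tau+\rho_k$ decays exponentially, so $e^{\rho_k\tau}\pi_k(\tau)$ has a positive limit. By (9), this limit is $b_k$. The constant term of $e_c(\tau)$ is $P_c(x_1,x_1)$, and its coefficient of $e^{-\rho_k\tau}$ is

$$2b_k\{P_c(x_k,x_1)-P_c(x_1,x_1)\}.\tag{10}$$

For $c=1$ this equals $-2b_k\rho_k$, which is nonzero.

*Step 3: recovery.* The constant terms determine $x_1$, since its coordinates are positive. The positive exponents that occur in $e_1(\tau)$ generate the same additive semigroup as $\rho_2,\dots,\rho_K$. By rational independence, the $\rho_k$ are exactly the elements of this semigroup that are not sums of two of its elements. They are therefore determined up to order.

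Formula (10) with $c=1$ now gives the $b_k$. With general $c$ it gives $P_c(x_k,x_1)$, and hence $x_k$. After relabeling, $\mu$ and $\tilde\mu$ thus have the same atoms, the same equation (8) and the same constants $b_k$. By (9), their solutions coincide for large $\tau$. Uniqueness for ordinary differential equations shows that they coincide at $\tau=0$, so $\tilde\mu=\mu$.

The algebraically dependent parameters lie in a countable union of hypersurfaces, which is a null set. Hence $n^*(K)\le n+1$. ∎
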